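# A Short Proof of Exact Recovery for Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant analysis (LDA) seeks class-separating projections that use few features. Wu, Wipf and Yun (2015) combine optimal scoring with a penalty derived from the relevance vector machine (RVM). Their main guarantee is that, under a conditioning hypothesis, the noiseless problem has one stationary point, that this point is maximally row sparse, and that no separable penalty has the same property. We give a short, self-contained proof. One Cauchy–Schwarz inequality, together with a null space estimate, shows that the penalty decreases along the segment from any feasible point to the sparsest one. The argument uses a weaker hypothesis and replaces the limit in the original statement by an explicit threshold. A family of $3\times6$ designs settles the claim about separable penalties. We also prove the accompanying equivalence between optimal scoring and Fisher's LDA, with necessary corrections to its clauses on local minima.

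## 1 Introduction

LDA projects $p$-dimensional observations from $K$ classes onto $L\le K-1$ directions that separate the classes. Let $X\in\mathbb R^{N\times p}$ be the design matrix, with columns $X_i$. Let $Y\in\{0,1\}^{N\times K}$ indicate membership in the classes, all of which are nonempty. With $P_Y=Y(Y^\top Y)^{-1}Y^\top$, the between-class and within-class covariances are

$$\Sigma_b=\tfrac1N X^\top P_YX,\qquad \Sigma_w=\tfrac1N X^\top(I-P_Y)X .$$

Sparsity can be imposed on Fisher's criterion (Witten & Tibshirani, 2011) or on its regression form, optimal scoring (Clemmensen et al., 2011; Merchante et al., 2012). For $B\in\mathbb R^{p\times L}$, write $\beta_k$ for its columns, $\beta^i$ for its rows, and $b_i=\|\beta^i\|_2$. Row sparse optimal scoring, with penalty $\phi$ and $\lambda>0$, is

$$\min_{B,\Theta}\ J(B,\Theta)=\tfrac1N\|Y\Theta-XB\|_F^2+\lambda\phi(b)\quad\text{s.t. }\Theta^\top Y^\top Y\Theta=I. \tag{1}$$

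Wu, Wipf and Yun (2015), henceforth WWY, recommend a penalty that comes from the RVM (Tipping, 2001; Wipf et al., 2011):

$$g_\alpha(B)=\min_{\gamma\ge0}\ \sum_i\frac{b_i^2}{\gamma_i}+L\log\left|\alpha I+X\Gamma X^\top\right|,\qquad \Gamma=\operatorname{diag}(\gamma),\quad\alpha>0. \tag{2}$$

Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$. Their Theorem 3 concerns the noiseless problem

$$\min_B\ g_\alpha(B)\quad\text{s.t. }XB=T \tag{3}$$

as $\alpha\to0$, where $T=Y\Theta$ is fixed and $T^\top T=I$. This is the guarantee announced in their introduction, and we treat it as the main theorem. We also cover their other multi-class theorem, Theorem 2, which relates (1) to Fisher's criterion.

Section 2 fixes the meaning of the statements and credits the tools. Section 3 states the equivalence theorem and Section 4 the main theorem. Full proofs follow the references. The recovery proof is Supplement A, which is independent of Section 3.

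## 2 Limitations of Existing Statements and Analyses

### 2.1 Issues of Formulation

Let $\tilde X$ consist of the $D$ columns of $X$ used by a maximally row sparse solution of $XB=T$. WWY assume that

$$\|A\|_2\|A^{-1}\|_2<N/D \tag{4}$$

for some positive diagonal $\Lambda$, with $A$ printed as $\Lambda\tilde X\tilde X^\top\Lambda$. That matrix is singular because $D<N$. We therefore read $A$ as the $D\times D$ Gram matrix $\Lambda\tilde X^\top\tilde X\Lambda$.

The penalty is not differentiable at matrices with zero rows. We call a feasible $B$ *stationary* for a cost $g$ if

$$\liminf_{t\downarrow0}\frac{g(B+t(B'-B))-g(B)}{t}\ge0\quad\text{for every feasible }B'.$$

This includes all local minima, and all saddle points and maxima at which $g$ is differentiable. We determine the stationary points for every sufficiently small $\alpha>0$, which also determines their limit as $\alpha\to0$.

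### 2.2 Analytical Background

The absence of bad minima when the nonzero rows are orthogonal goes back to work on multi-response sparse Bayesian learning (Wipf, 2006; Wipf & Rao, 2007). The closest companion to WWY is Wipf et al. (2015). Our recovery proof borrows three standard ideas:

- the upper bound on the RVM penalty by a weighted norm (Wipf & Nagarajan, 2010);
- the effective number of parameters (MacKay, 1992);
- the cone inequality of compressive sensing (e.g., Candès et al., 2006).

For the equivalence theorem we follow Merchante et al. (2012), who treat the group Lasso by combining a quadratic variational form with the calculation of Hastie et al. (1995). Such forms for general penalties appear in Wipf et al. (2011) and Poon & Peyré (2021). The row count is a Carathéodory argument (cf. Shenouda et al., 2023). The use of sign patterns to obtain a uniform bound is in the spirit of Stewart (1989).

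WWY place their proofs in a supplementary file and postpone the details about separable penalties to a later publication. Neither that file nor the full text of Wipf et al. (2015) was available to us. We therefore cannot compare the arguments line by line or exclude overlap with them. The case for simplicity rests on how little Supplement A uses: it needs no classification of stationary points, no reduction to basic feasible solutions, and no limit of singular matrices.

## 3 Reexamining the Equivalence with Fisher's LDA

For $\gamma\ge0$, delete the features with $\gamma_i=0$, set the corresponding rows of $B$ to zero, and put $W=\Sigma_w+\lambda\Gamma^{-1}$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $W^{-1/2}\Sigma_bW^{-1/2}$, padded with zeros, and let $\tilde\beta_k$ be corresponding orthonormal eigenvectors. The penalized Fisher criterion is

$$F(\gamma)=\sum_{k=1}^Lh(\nu_k)-L\lambda z(\gamma),\qquad h(\nu)=\frac{\nu}{N(1+\nu)},$$

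and its discriminant vectors are

$$\beta_k=\frac{\sqrt{\nu_k/N}}{1+\nu_k}\,W^{-1/2}\tilde\beta_k, \tag{5}$$

with $\beta_k=0$ when $\nu_k=0$. WWY suppress the scalar factor.

**Theorem 1** (WWY, Theorem 2, made precise). *Let $\phi:\mathbb R_+^p\to\mathbb R$ be concave and non-decreasing.*

*(a) There is a concave, non-decreasing $z$ such that $\inf J=L/N-\sup F$. With a suitable $\Theta$, formula (5) turns maximizers of $F$ into minimizers of $J$, and maximizing sequences into minimizing sequences. If $\phi$ is strictly increasing in each coordinate, every minimizer of $J$ comes from a maximizer of $F$ in this way, up to right multiplication by an orthogonal matrix.*

*(b) Every $B$ can be replaced by one with the same fit $XB$, no larger penalty, and at most $NL$ nonzero rows. If $\phi$ is strictly concave, every local minimizer already has at most $NL$ nonzero rows.*

*(c) If $\phi$ is strictly increasing in each coordinate, there is a finite $\bar\lambda$ such that every local minimizer has $B=0$ when $\lambda>\bar\lambda$.*

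WWY state the clauses on local minima without qualification, but some qualification is necessary. For $\phi(b)=\sum_i\min(b_i,1)$, a local minimizer with $p$ nonzero rows can persist for every $\lambda$. Moreover, no local minimizer with at most $NL$ nonzero rows need have the same cost. Supplement C gives the example.

## 4 Exact Recovery with the RVM Penalty

### 4.1 A Weighted Norm

Assume that $X$ has no zero column. Fix $B$, and let $\gamma$ attain the minimum in (2). Such a $\gamma$ exists because the objective is lower semicontinuous and coercive. Define

$$M=\alpha I+X\Gamma X^\top,\qquad w_i=\frac{\|M^{-1/2}X_i\|_2}{\sqrt L},\qquad \|H\|_w=\sum_iw_i\|H^i\|_2,$$

where $H^i$ is the $i$th row of $H$. The next lemma contains everything we need about $g_\alpha$.

**Lemma 1.** *Put $d=\|B\|_w$. Then*

$$d=N-\alpha\operatorname{tr}M^{-1},\qquad \|M^{-1/2}XB\|_F^2\le Ld, \tag{6}$$

*and for every $B'$,*

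$$g_\alpha(B')\le g_\alpha(B)+2L\left(\|B'\|_w-d\right). \tag{7}$$

### 4.2 The Main Theorem

Let $B_0$ be a solution of $XB=T$ with the smallest number $D$ of nonzero rows, and let $\tilde X$ contain the corresponding columns. Recall that $\operatorname{spark}[X]$ is the size of the smallest dependent set of columns.

**Theorem 2** (WWY, Theorem 3, strengthened).

*(a) Suppose that $D\le L<N$ and $\operatorname{spark}[X]=N+1$. Suppose also that, for some positive diagonal $\Lambda$, the matrix $A=\Lambda\tilde X^\top\tilde X\Lambda$ satisfies*

$$\mu:=\|A\|_2\operatorname{tr}(A^{-1})<N. \tag{8}$$

*Then there is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$, the matrix $B_0$ is the only stationary point and the unique global minimizer of (3).*

*(b) Let $f:\mathbb R_+\to\mathbb R$ be differentiable on a dense subset of $(0,\infty)$. There is an instance with unit-norm columns, satisfying (4) and the hypotheses of (a), in which $\sum_if(\|\beta^i\|_2)$ has a stationary point on $\{XB=T\}$ that is not maximally row sparse.*

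Since $\operatorname{tr}(A^{-1})\le D\|A^{-1}\|_2$, condition (4) implies (8). For $D=2$, condition (8) permits condition numbers below $N-1$, compared with $N/2$ in (4). Part (b) covers every monotone, convex or concave $f$, because such functions are differentiable almost everywhere.

The idea behind (a) is to compare $B$ with $B_0$ in the norm that $B$ itself defines. Cauchy–Schwarz gives $\|B_0\|_w\le\sqrt{\mu d}$, so $B_0$ has the smaller norm whenever $d>\mu$. If instead $d\le\mu<N$, then (6) forces $M$ to have an eigenvalue of order $\alpha$. Every feasible departure from $B_0$ then carries a weight of order $\alpha^{-1/2}$, and $B_0$ again has the smaller norm. In both cases, (7) shows that moving toward $B_0$ lowers the penalty.

A centered design has rank at most $N-1$, so it cannot have spark $N+1$. Part (a) still applies with $N$ replaced by $r=\operatorname{rank}[X]$ throughout. To see this, use orthonormal coordinates on the range of $X$, which preserves $T^\top T=I$ and changes $g_\alpha$ only by a constant.

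## 5 Conclusion

The RVM guarantee follows from a single descent direction, the one pointing at the sparsest solution. Testing that direction gives the theorem at fixed $\alpha$ and under a weaker conditioning hypothesis. Separable penalties fail because their gradient is a multiple of $B$ whenever all rows of $B$ have the same nonzero norm.

## References

Candès, E., Romberg, J., and Tao, T. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59(8), 2006.

Clemmensen, L., Hastie, T., Witten, D., and Ersbøll, B. Sparse discriminant analysis. *Technometrics*, 53(4), 2011.

Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci.*, 35, 1949.

Hastie, T., Buja, A., and Tibshirani, R. Penalized discriminant analysis. *Annals of Statistics*, 23(1), 1995.

MacKay, D. Bayesian interpolation. *Neural Computation*, 4(3), 1992.

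Merchante, L. F. S., Grandvalet, Y., and Govaert, G. An efficient approach to sparse linear discriminant analysis. In *ICML*, 2012.

Poon, C. and Peyré, G. Smooth bilevel programming for sparse regularization. arXiv:2106.01429, 2021.

Shenouda, J., Parhi, R., Lee, K., and Nowak, R. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. arXiv:2305.16534, 2023.

Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

Tipping, M. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 1, 2001.

Wipf, D. *Bayesian Methods for Finding Sparse Representations*. PhD thesis, UC San Diego, 2006.

Wipf, D. and Nagarajan, S. Iterative reweighted $\ell_1$ and $\ell_2$ methods for finding sparse solutions. *IEEE J. Sel. Topics Signal Process.*, 4(2), 2010.

Wipf, D. and Rao, B. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Process.*, 55(7), 2007.

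Wipf, D., Rao, B., and Nagarajan, S. Latent variable Bayesian models for promoting sparsity. *IEEE Trans. Inf. Theory*, 57(9), 2011.

Wipf, D., Yun, J.-M., and Ling, Q. Augmented Bayesian compressive sensing. In *Data Compression Conference*, 2015.

Witten, D. and Tibshirani, R. Penalized classification using Fisher's linear discriminant. *J. R. Stat. Soc. B*, 73(5), 2011.

Wu, Y., Wipf, D., and Yun, J.-M. Understanding and evaluating sparse linear discriminant analysis. In *AISTATS*, PMLR 38:1070–1078, 2015.

## Supplement A: Exact Recovery

**Proof of Lemma 1.** Optimality in $\gamma_i$ gives $b_i=L\gamma_iw_i$. For $b_i>0$ this follows by differentiation. For $b_i=0$ we have $\gamma_i=0$, since the log-determinant is strictly increasing. Hence

$$d=\sum_i\gamma_iX_i^\top M^{-1}X_i=\operatorname{tr}\left(M^{-1}(M-\alpha I)\right),\qquad \sum_i\frac{b_i^2}{\gamma_i}=Ld.$$

Since $X\Gamma X^\top\preceq M$, the matrix $M^{-1/2}X\Gamma^{1/2}$ has spectral norm at most one. Applying it to $\Gamma^{-1/2}B$ completes (6).

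For (7), evaluate the objective in (2) at $B'$ and $\gamma_i'=b_i'/(Lw_i)$. Its first term changes by $L(\|B'\|_w-d)$. By concavity of the log-determinant, its second term increases by at most $\sum_iL^2w_i^2(\gamma_i'-\gamma_i)$, which is the same quantity. ∎

**Proof of Theorem 2(a).** Let $S$ index the nonzero rows of $B_0$, let $\tilde B$ be the matrix of these rows, and let $m$ be their smallest norm. Define

$$\delta=\min\Big\{\sum_i|u^\top X_i|\,\|H^i\|_2:\ \|u\|_2=\|H\|_F=1,\ XH=0\Big\},\qquad \alpha_0=\frac{(N-\mu)\delta^2m^2}{4NL\mu^2}.$$

If $XH=0$ and $H\ne0$, the columns $X_i$ with $H^i\neq0$ are dependent, so by the spark condition they span $\mathbb R^N$. The sum is therefore positive, and $\delta>0$ by compactness.

Fix $0<\alpha<\alpha_0$ and a feasible $B\ne B_0$, with $M,w,d$ as in Lemma 1. It suffices to prove

$$\|B_0\|_w<d. \tag{9}$$

Indeed, (7) and the triangle inequality give

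$$g_\alpha(B+t(B_0-B))\le g_\alpha(B)-2Lt\,(d-\|B_0\|_w),\qquad 0\le t\le1.$$

Given (9), letting $t\downarrow0$ shows that $B$ is not stationary. Taking $t=1$ shows that $B_0$ is the unique global minimizer, and hence is stationary.

*Step 1: Cauchy–Schwarz.* Put $Z=\Lambda^{-1}\tilde B$, so that $T=\tilde X\Lambda Z$ and $Z^\top AZ=I_L$. Since $D\le L$, the matrix $Z$ is square and invertible, with $ZZ^\top=A^{-1}$. Thus $\|Z^{-1}\|_2\|Z\|_F=\sqrt\mu$. By Cauchy–Schwarz, the identity $\tilde X\Lambda=XBZ^{-1}$, and (6),

$$\|B_0\|_w\le\frac{\|M^{-1/2}\tilde X\Lambda\|_F\,\|Z\|_F}{\sqrt L}\le\frac{\|M^{-1/2}XB\|_F}{\sqrt L}\,\|Z^{-1}\|_2\|Z\|_F\le\sqrt{\mu d}.$$

If (9) fails, it follows that

$$d\le\|B_0\|_w\le\mu. \tag{10}$$

*Step 2: (10) forces $\alpha\ge\alpha_0$.* Put $H=B-B_0\neq 0$. The first inequality in (10) and the triangle inequality give

$$\sum_{i\notin S}w_i\|H^i\|_2\le\sum_{i\in S}w_i\|H^i\|_2.$$

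The second inequality in (10) gives $\sum_{i\in S}w_i\le\mu/m$. Together they yield

$$\|H\|_w\le\frac{2\mu}{m}\|H\|_F.$$

On the other hand, (6) and (10) give $\alpha\operatorname{tr}M^{-1}\ge N-\mu$. So $M^{-1}$ has a unit eigenvector $u$ with eigenvalue at least $(N-\mu)/(N\alpha)$. Then $w_i^2\ge\frac{N-\mu}{NL\alpha}(u^\top X_i)^2$ for all $i$, and since $XH=0$,

$$\|H\|_w\ge\sqrt{\frac{N-\mu}{NL\alpha}}\ \delta\,\|H\|_F.$$

The two bounds imply $\alpha\ge\alpha_0$, a contradiction. This proves (9). ∎

## Supplement B: Separable Penalties

**Proof of Theorem 2(b).** Suppose a feasible $B$ has the form $X^\top U$, and all its rows have the same norm $c>0$, at which $f$ is differentiable. The gradient of the penalty is then $f'(c)B/c$. This is orthogonal to every $H$ with $XH=0$, so $B$ is stationary. We construct such a $B$.

Take $N=K=3$, $L=2$, $Y=I$ and $T=\Theta=[e_1,e_2]$. Let $X$ have the six unit columns

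$$\tfrac1{\sqrt7}\,(2,\pm\sqrt3,0)^\top,\qquad \left(\sqrt t,\ \pm\sqrt{1-t-\varepsilon},\ \pm\sqrt\varepsilon\right)^\top,$$

with independent signs. Then $XX^\top=\operatorname{diag}(\sigma_1,\sigma_2,4\varepsilon)$, where $\sigma_1=\frac87+4t$ and $\sigma_2=6-4\varepsilon-\sigma_1$. Hence

$$B=X^\top T\operatorname{diag}(\sigma_1^{-1},\sigma_2^{-1})$$

is feasible. Its six row norms agree exactly when

$$\left(\tfrac47-t\right)\left(\sigma_1^{-2}-\sigma_2^{-2}\right)+\varepsilon\sigma_2^{-2}=0.$$

At $(t,\varepsilon)=(13/28,0)$ we have $\sigma_1=\sigma_2=3$. There the left side vanishes and has $t$-derivative $-4/63$. The implicit function theorem gives a continuous solution $t(\varepsilon)$ for small $\varepsilon\ge0$. The common row norm $c(\varepsilon)$ is continuous and satisfies

$$6c^2=\|B\|_F^2=\sigma_1^{-1}+\sigma_2^{-1}\ge\frac4{6-4\varepsilon},$$

with equality at $\varepsilon=0$. Thus $c(\varepsilon)>c(0)$ for $\varepsilon>0$. By the intermediate value theorem, there are arbitrarily small $\varepsilon>0$ for which $f$ is differentiable at $c(\varepsilon)$. Fix one small enough that $t<1-t-\varepsilon$.

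It remains to check the hypotheses. The first two columns span the range of $T$, so $D=2$. Their Gram matrix has condition number $4/3<N/D$, which gives (4). Any three columns are independent:

- The first two columns span the horizontal plane, which contains none of the last four.
- Any three of the last four are non-collinear points of an affine plane that misses the origin.
- The span of two of the last four meets the horizontal plane in the line through $e_1$, $e_2$ or $(\sqrt t,\pm\sqrt{1-t-\varepsilon},0)^\top$. None of these lines contains either of the first two columns.

So $\operatorname{spark}[X]=4$, while the stationary point $B$ has six nonzero rows. ∎

## Supplement C: Equivalence and Row Sparsity

**Proof of Theorem 1(a).** Define

$$Lz(\gamma)=\sup_{a\ge0}\Big[\phi(a)-\sum_i\frac{a_i^2}{\gamma_i}\Big].$$

This is finite because $\phi$ has an affine majorant. It is non-decreasing, and it is concave because the bracket is jointly concave in $(a,\gamma)$. We claim that

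$$\phi(b)=\inf_{\gamma\ge0}\Big[\sum_i\frac{b_i^2}{\gamma_i}+Lz(\gamma)\Big]. \tag{11}$$

The inequality $\le$ follows by taking $a=b$. For the reverse, let $S$ be the support of $b$, and let $v\ge0$ be a supergradient at $b$ of $\phi$ restricted to $\mathbb R_+^S$. For $\varepsilon>0$, set $\gamma_i=2b_i/(v_i+\varepsilon)$ on $S$ and $\gamma_i=0$ elsewhere. Only vectors $a$ supported on $S$ contribute to $z(\gamma)$. For these, the tangent inequalities at $b$ give

$$\phi(a)-\sum_i\frac{a_i^2}{\gamma_i}\le\phi(b)-\sum_i\frac{b_i^2}{\gamma_i}+\varepsilon\|b\|_1.$$

This proves (11). If $\phi$ is strictly increasing, then $v>0$, and $\varepsilon=0$ attains the infimum.

Let $E(B,\Theta,\gamma)$ be $J$ with $\phi(b)$ replaced by the bracket in (11), so that $J=\inf_\gamma E$. Now minimize in the other order. For fixed $\gamma$, put

$$V=(Y^\top Y)^{1/2}\Theta,\qquad C=\sqrt N\,W^{1/2}B,\qquad G=(NY^\top Y)^{-1/2}Y^\top XW^{-1/2}.$$

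The constraint becomes $V^\top V=I$, and $G^\top G=W^{-1/2}\Sigma_bW^{-1/2}$. Splitting the residual along $P_Y$ and $I-P_Y$ gives

$$E=\tfrac1N\left(\|V-GC\|_F^2+\|C\|_F^2\right)+L\lambda z(\gamma).$$

The unique minimizing $C$ is $G^\top(I+GG^\top)^{-1}V$. At this $C$, the expression in parentheses equals $\operatorname{tr}\left(V^\top(I+GG^\top)^{-1}V\right)$.

We use the principle of Fan (1949): for symmetric $Q$, the minimum of $\operatorname{tr}(V^\top QV)$ over $V^\top V=I_L$ is the sum of the $L$ smallest eigenvalues of $Q$. The minimizers are the matrices of corresponding orthonormal eigenvectors, up to an orthogonal right factor. Therefore

$$\min_{B,\Theta}E=\frac1N\sum_{k=1}^L\frac1{1+\nu_k}+L\lambda z(\gamma)=\frac LN-F(\gamma).$$

Up to that orthogonal factor, the columns of the minimizing $C$ are $\sqrt{\nu_k}\,\tilde\beta_k/(1+\nu_k)$, which is (5).

Exchanging the two infima gives $\inf J=L/N-\sup F$. The pair $(B,\Theta)$ constructed from $\gamma$ satisfies $J\le E=L/N-F(\gamma)$, which proves the claims about maximizers and sequences. Conversely, suppose $(B,\Theta)$ minimizes $J$ and $\gamma$ attains (11). Then the triple minimizes $E$, so $\gamma$ maximizes $F$ and $B$ has the stated form. ∎

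**Proof of Theorem 1(b).** If more than $NL$ rows are nonzero, the corresponding $N\times L$ matrices $X_i\beta^i$ satisfy a relation $\sum_it_iX_i\beta^i=0$ with some $t_i<0$. Multiply row $i$ by $1+st_i$, where $s$ ranges over the closed interval on which all these factors are non-negative. The fit is constant, and the penalty is concave in $s$.

Some endpoint has penalty no larger than at $s=0$. For a bounded interval this follows from concavity. Otherwise all $t_i\le0$, and it follows from monotonicity. A row vanishes at that endpoint, and we repeat.

If $\phi$ is strictly concave, the interior point $s=0$ cannot be a local minimum. ∎

**Proof of Theorem 1(c).** Let $(B,\Theta)$ be a local minimizer and put $T=Y\Theta$. Scaling $B$ down does not raise the penalty, so $\langle XB,T-XB\rangle\ge0$. Hence

$$\|XB\|_F^2+\|T-XB\|_F^2\le L. \tag{12}$$

Consider the closure of the cone of vectors having the same sign pattern as $\beta_k$. It contains no nonzero $u$ with $Xu=0$, since subtracting a small multiple of $u$ from $\beta_k$ would preserve the fit and strictly lower the penalty. By compactness, $\|u\|_2\le c\|Xu\|_2$ on this cone. There are finitely many sign patterns, so $c$ can be chosen to depend only on $X$. By (12), every $b_i$ is at most $R=c\sqrt L$.

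Suppose the support $S$ of $b$ is nonempty, and take $v$ as in the proof of (a). Shortening row $i\in S$ by $s$ lowers $\lambda\phi$ by at least $\lambda v_is$. By (12), it raises the loss by at most $2\sqrt L\,\|X_i\|_2\,s/N+O(s^2)$. Thus $\lambda v_i\le2\sqrt L\,\|X_i\|_2/N$. Using $\phi(b)\le\phi(R\mathbf 1_S)$ and the supergradient inequality,

$$0<\phi((R+1)\mathbf 1_S)-\phi(R\mathbf 1_S)\le(R+1)\sum_{i\in S}v_i\le\frac{2(R+1)\sqrt L}{N\lambda}\sum_i\|X_i\|_2.$$

For each of the finitely many nonempty sets $S$, this bounds $\lambda$ from above. Take $\bar\lambda$ to be the largest of these bounds. ∎

**Why the qualifications are needed.** Let $\phi(b)=\sum_i\min(b_i,1)$ and $p>NL$, and suppose $X$ has a null vector with no zero entry. Add a large multiple of this vector to the first column of an unpenalized minimizer, so that every $b_i>1$. The loss is minimal there and the penalty is locally constant. This point is therefore a nonzero local minimizer for every $\lambda$, with cost at least $\lambda p$.

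Inequality (12) used only monotonicity. It shows that any local minimizer with at most $NL$ nonzero rows has cost at most $L/N+\lambda NL$, which is less than $\lambda p$ once $\lambda>L/N$.
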